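# Dividing without Symmetry: Majority Premia and Equilibrium in Multidimensional Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does two-party competition over several issues have a pure equilibrium? I study Bonomi's model of parties with diminishing returns to power, with quadratic policy loss, bounded electorates, and a wide uniform popularity shock, but without symmetry. Every electorate has an equilibrium if and only if payoffs are concave in vote share, which excludes any majority premium. For log-concave electorates and proportional representation with a premium, an explicit inequality guarantees existence in every dimension. When the value of power is quadratic, the inequality is also necessary. If a share $p$ of power is worth $2p-p^2$, all log-concave electorates have an equilibrium exactly when the premium is at most $(\sqrt{265}-13)/12\approx27.3\%$. For general value functions, the inequality is necessary and sufficient once party attachments and uncertainty about the electorate are allowed.

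## 1 Introduction

> *"Why so much stability"*
>
> G. Tullock, title of an article in *Public Choice* (1981)

Voters disagree about many things at once, and their disagreements are rarely symmetric. Under majority rule this combination is destructive: without the balance conditions of Plott (1967), any platform can typically be defeated by another. Yet elections often divide power instead of handing all of it to the winner. How much power can be reserved for the majority before platform competition loses its equilibrium?

Bonomi (2026) provides a model in which this question can be posed. Two identical, office-motivated parties face a common popularity shock, an electoral rule converts votes into power, and power has diminishing returns. The parties separate because a distinct constituency insures them against bad shocks. With several issues, Bonomi proves existence and identifies the cleavage that the parties prefer, provided that the electorate is centrally symmetric. But symmetric electorates are already stable under majority rule. His result therefore leaves open whether sharing power creates stability. I show that it does, and measure how much sharing is needed. I keep his quadratic loss and wide uniform shock throughout.

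The first result classifies the institutions that work for all electorates. An equilibrium always exists if and only if a party's payoff is concave in its vote share (Theorem 1). Under concavity, a best response is a point of a fixed convex set that lies farthest from the rival, so the endpoints of a diameter form an equilibrium. Without concavity, two issues and four voter types suffice for nonexistence. Proportional representation is consequently the only rule that works for every electorate and every concave value of power.

The main result concerns majority premia. Suppose the winner receives a fraction $\beta$ of power and the rest is divided proportionally. For log-concave electorates, an equilibrium exists whenever the payoff jump at a majority is no larger than an explicit index of diminishing returns (Theorem 2). The condition involves neither the number of issues nor the shape of the electorate. When the value of power is quadratic, it is exact: above the threshold, some electorate distributed uniformly on a convex quadrilateral has no equilibrium. For other value functions I prove only sufficiency in the baseline model. The condition becomes exact for all of them when voters may have party attachments and the electorate may be uncertain (Theorem 3).

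The reason is geometric. A premium rewards a party for reaching the median voter along the axis of competition. That median moves irregularly as the axis rotates, which invites each party to outflank the other. Insurance rewards the party for reaching a whole tail of voters, and the total position of a tail is a convex function of the axis. I prove a sharp inequality showing that, under log-concavity, the curvature of the tails controls the curvature of the median.

The closest precedent in spirit is the 64% theorem of Caplin and Nalebuff (1988, 1991), who also obtain a dimension-free institutional threshold from log-concavity. Their threshold is a supermajority that protects a status quo. The threshold here delivers a Nash equilibrium, with distinct platforms, between two parties that move simultaneously. Other routes to existence use enough voter-level noise to make payoffs concave in platforms (Lindbeck and Weibull, 1987) or exogenous differences between candidates (Xefteris, 2017). Acharya and Duggan (2026), as described by Bonomi, use log-concavity in a winner-take-all model with policy and office motives. None of voter-level noise, exogenous differences, or policy motives is needed here. Bernhardt, Buisseret, and Hidir (2020) study the tension between a majority prize and the value of a minority foothold on a single issue.

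Section 2 sets out the model. Section 3 treats arbitrary electorates, and Section 4 log-concave ones. Section 5 considers polarization, attachments, and uncertainty. Section 6 concludes. Proofs are in the appendix.

## 2 Votes, Power, and Platforms

### 2.1 Electoral environment

An *electorate* is the law of a bounded, nonconstant random vector $X\in\mathbb R^K$ of bliss points. Parties $A$ and $B$ simultaneously choose platforms $a$ and $b$ from a compact convex set $D$ containing its support. A shock $\epsilon$ is then drawn uniformly from $[-\phi,\phi]$, where $\phi>\operatorname{diam}(D)^2$. A voter supports $A$ if

$$\|X-b\|^2-\|X-a\|^2\ge\epsilon,$$

and supports $B$ otherwise.

### 2.2 Power and its value

A vote share $s$ yields a share $\rho(s)$ of power, which is worth $\nu(s)=U(\rho(s))$ to the party. Up to normalization, the assumptions are Bonomi's.

**Assumption 1.** The rule $\rho:[0,1]\to[0,1]$ is strictly increasing, with $\rho(0)=0$ and $\rho(s)+\rho(1-s)=1$.

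**Assumption 2.** The value function $U$ is continuous, strictly increasing, and strictly concave, with $U(0)=0$ and $U(1)=1$.

Each party maximizes the expectation of $\nu$. *Equilibrium* always means pure-strategy Nash equilibrium. An equilibrium is *party-preferred* if no other equilibrium gives either party more.

The parties' joint gain from a split of the vote, relative to a landslide, is

$$\Gamma(s)=\nu(s)+\nu(1-s)-1.$$

It vanishes at $0$, is symmetric about $1/2$, and, by strict concavity of $U$, is strictly increasing on $[0,1/2]$.

### 2.3 The payoff from a cleavage

For a random variable with $|Z|\le M$, define the Choquet integral

$$I(Z)=\int_{-M}^{M}\nu\big(\Pr(Z\ge t)\big)\,dt-M .$$

It does not depend on $M$. It is monotone and positively homogeneous, and $I(Z+c)=I(Z)+c$. Set $h(q)=I(q\cdot X)$ and

$$u(a,b)=\|b\|^2-\|a\|^2+2h(a-b). \tag{1}$$

Integrating over the shock shows that $A$ earns $\frac12+u(a,b)/(2\phi)$ and $B$ earns $\frac12+u(b,a)/(2\phi)$.

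The *cleavage* of a profile with $a\ne b$ is the unit vector $e=(a-b)/\|a-b\|$. Its *width* is

$$w(e)=h(e)+h(-e)=\int_{\mathbb R}\Gamma\big(\Pr(e\cdot X\ge t)\big)\,dt. \tag{2}$$

For symmetric electorates this is twice Bonomi's conflict value. Write $w^\star=\max_{\|e\|=1}w(e)>0$.

**Lemma 1.** *In any equilibrium the platforms differ. Their distance is $d=w(e)\ge w^\star/2$, where $e$ is the cleavage, and each party earns $\frac12+d^2/(2\phi)$.*

## 3 Which Rules Always Work? Arbitrary Electorates

### 3.1 Platforms as farthest points

The payoff (1) is generally not quasi-concave in a party's own platform, and Bonomi's construction of an exact potential uses symmetry. Convexity of $h$ can replace both properties.

**Proposition 1 (Diameters).** *Suppose $h$ is convex, and let*

$$\mathcal R=\{z: z\cdot q\le h(q)\text{ for all }q\}.$$

*The best responses to a platform are the points of $\mathcal R$ farthest from it. An equilibrium exists. The party-preferred equilibria are exactly the pairs in $\mathcal R$ at maximal distance. This distance is $w^\star$, and their cleavages are exactly the unit vectors that maximize $w$.*

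For concave $\nu$, the set $\mathcal R$ is a weighted-mean trimmed region in the sense of Dyckerhoff and Mosler (2011). Its points are averages of bliss points, with voters weighted by their value to a growing coalition.

### 3.2 Concavity is necessary and sufficient

**Theorem 1 (Existence for all electorates).** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) The payoff $\nu$ is concave in vote share.*

*(ii) Every electorate, in every dimension, has an equilibrium.*

*(iii) Every electorate with two issues and at most four voter types has an equilibrium.*

*When they hold, $h$ is convex for every electorate, so Proposition 1 applies.*

If $\nu$ is not concave, there is a bloc of voters that one party would rather win or lose as a whole than split. Because power is constant-sum and $U$ is concave, its rival strictly prefers to split that bloc. Let the bloc disagree on a minor second issue. One party then moves toward its rival on that issue while the other moves away. The pursuit resembles that of Aragones and Palfrey (2002), although here the parties are identical.

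**Corollary 1.** *Proportional representation, $\rho(s)=s$, is the only rule satisfying Assumption 1 that has an equilibrium for every electorate and every $U$ satisfying Assumption 2.*

## 4 How Large a Premium? Log-Concave Electorates

Any jump in $\nu$ at a majority violates Theorem 1(i). The counterexamples, however, consist of sharply separated groups. Call an electorate *log-concave* if it has a log-concave density on the affine hull of its support. This class contains the uniform distribution on any convex body, as well as normal and exponential laws truncated to such a body.

### 4.1 The threshold

For $\beta\in[0,1)$, consider Bonomi's proportional rule with a majority premium:

$$\rho_\beta(s)=\begin{cases}(1-\beta)s,&s<1/2,\\ 1/2,&s=1/2,\\ (1-\beta)s+\beta,&s>1/2.\end{cases}$$

Define

$$J=U\Big(\frac{1+\beta}2\Big)-U\Big(\frac{1-\beta}2\Big),\qquad \Lambda=\int_0^{1/2}\sqrt{2s}\;\Gamma'(s)\,ds .$$

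The number $J$ is the payoff from turning a narrow defeat into a narrow victory. The derivative $\Gamma'(s)=\nu'(s)-\nu'(1-s)$, which exists almost everywhere, measures how much more a vote is worth to the loser than to the winner. Thus $\Lambda>0$ is an index of the demand for insurance.

**Theorem 2 (Majority-premium threshold).** *Let $\rho=\rho_\beta$, and let $U$ satisfy Assumption 2.*

*(i) If $J\le\Lambda$, then $h$ is convex for every log-concave electorate in every dimension. An equilibrium exists, and Proposition 1 describes the party-preferred equilibria.*

*(ii) Let $U(p)=p+\gamma p(1-p)$ with $0<\gamma\le1$. Every log-concave electorate has an equilibrium if and only if $J\le\Lambda$, that is,*

$$15\beta\le\gamma(1-\beta)(4+6\beta). \tag{3}$$

*If (3) fails, some uniform distribution on a convex quadrilateral in the plane has no equilibrium.*

In Bonomi's organizational foundation, the quadratic family arises when the values of party affiliates are uniform on $[1-\gamma,1+\gamma]$. At $\gamma=1$, condition (3) reads

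$$\beta\le\frac{\sqrt{265}-13}{12}\approx0.273 .$$

A bonus of 50 seats in a chamber of 300 satisfies (3) exactly when $\gamma\ge3/5$. For any $U$, part (i) covers all sufficiently small premia, since $J\to0$ as $\beta\to0$ while $\Lambda$ has a positive limit.

### 4.2 Why the number of issues does not matter

Let $Q_s(Z)$ be the value of $Z$ exceeded by a fraction $s$ of voters. Let $L_s(Z)=\int_0^sQ_r(Z)\,dr$ be the total of $Z$ over those voters, and put

$$\psi(s)=\big(2\min\{s,1-s\}\big)^{3/2}.$$

Under $\rho_\beta$ there are a constant $c_0$ and a positive measure $\omega$ on $(0,1)$ such that, for bounded log-concave $Z$,

$$I(Z)=c_0\,\mathbb EZ+\underbrace{\int L_s(Z)\,\omega(ds)}_{\text{insurance}}+\underbrace{J\,Q_{1/2}(Z)}_{\text{majority prize}},\qquad \int\psi\,d\omega=3\Lambda. \tag{4}$$

With $Z=q\cdot X$, the insurance term is convex in $q$. The median is odd in $q$, so it is convex only when it is linear. The next result says how much of the median each tail can absorb.

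**Proposition 2 (Tails control the median).** *Let $X$ be bounded and log-concave, in any dimension. For each $s\in(0,1)$, the functions*

$$3L_s(q\cdot X)-2s\,Q_s(q\cdot X)\qquad\text{and}\qquad L_s(q\cdot X)\pm\tfrac13\psi(s)\,Q_{1/2}(q\cdot X)$$

*are convex in $q$.*

Integrating the second expression against $\omega$ gives Theorem 2(i). Convexity is tested along lines, and each line involves only a two-dimensional projection of the electorate. This is why the bound does not deteriorate with $K$.

For *symmetric* log-concave laws, quantiles above the median are themselves convex in $q$ (Meyer and Reisner, 1991; Bobkov, 2010). Proposition 2 is a substitute that needs no symmetry. Its proof uses a convex body introduced by Ball (1988) to compare a tail of the electorate with a triangle.

### 4.3 Why the threshold cannot be raised

The comparison is tight when both halves of the electorate are triangles, as when a square is cut along a diagonal. The counterexample compresses such a square until only its two diagonals satisfy the first-order conditions for a cleavage. It then makes the shape slightly asymmetric, so that each median line narrowly misses two vertices. The first-order conditions barely change, but the median acquires nearly the largest curvature that Proposition 2 allows. With quadratic $U$ and $J>\Lambda$, one party gains by rotating the cleavage at every remaining candidate.

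## 5 Polarization, Attachments, and Uncertain Electorates

### 5.1 Voter polarization

Bonomi shows that both parties gain when voters move apart along the cleavage. With several issues, his Proposition 7 requires symmetric electorates and strictly concave $\nu$. The conclusion survives asymmetry and, for log-concave electorates, moderate premia.

Call $\tilde Z$ a *spread* of $Z$ if, after a median is subtracted from each, their laws differ and

$$\Pr(\tilde Z>t)\ge\Pr(Z>t),\qquad \Pr(\tilde Z<-t)\ge\Pr(Z<-t)\qquad\text{for all }t>0.$$

**Corollary 2.** *Fix $\nu$, and take $\phi$ wide enough for two electorates $X$ and $\tilde X$. Suppose either that $\nu$ is concave, or that $\rho=\rho_\beta$, $J\le\Lambda$, and both electorates are log-concave. Let $e$ be a party-preferred cleavage of $X$. If $e\cdot\tilde X$ is a spread of $e\cdot X$, then party-preferred platform distance and payoffs are strictly larger under $\tilde X$.*

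### 5.2 An exact condition for every value function

Now let each voter have an attachment $T$, which adds $2T$ to her utility from party $A$. Attachments may be correlated with bliss points and may favor one party on average. Let the parties also be unsure which electorate they face.

An *environment* is a finite list of bounded laws of $(T,X)$. One of them is drawn, with commonly known probabilities and independently of $\epsilon$, after platforms are chosen. The set $D$ contains all bliss points, and $\phi>\operatorname{diam}(D)^2+2\sup|T|$. The environment is *log-concave* if every law on the list is log-concave.

**Theorem 3 (Attachments and uncertainty).** *Maintain Assumptions 1 and 2.*

*(i) If $\nu$ is concave, every environment has an equilibrium.*

*(ii) Under $\rho_\beta$, every log-concave environment has an equilibrium if and only if $J\le\Lambda$.*

## 6 Conclusion

In this model, sharing power can take the place of Plott symmetry. Proportional representation yields an equilibrium for every electorate. Log-concave electorates also tolerate a majority premium whose size does not depend on the number of issues. In both cases, the parties of the baseline model prefer the equilibrium that divides voters along the widest cleavage.

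Two questions remain open. One is the exact condition for nonquadratic values of power when the electorate is known and has no attachments. The other is how the condition changes when the popularity shock is not uniform.

## References

Acharya, A. and Duggan, J. (2026). Multidimensional elections. Working paper.

Aragones, E. and Palfrey, T. (2002). Mixed equilibrium in a Downsian model with a favored candidate. *Journal of Economic Theory*, 103:131–161.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84.

Bernhardt, D., Buisseret, P., and Hidir, S. (2020). The race to the base. *American Economic Review*, 110:922–942.

Bobkov, S. (2010). Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields*, 147:303–332.

Bonomi, G. (2026). Divide and diverge: Political competition and the organization of conflict. arXiv:2405.20564, version of August 2026.

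Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

Caplin, A. and Nalebuff, B. (1988). On 64%-majority rule. *Econometrica*, 56:787–814.

Caplin, A. and Nalebuff, B. (1991). Aggregation and social choice: A mean voter theorem. *Econometrica*, 59:1–23.

Denneberg, D. (1994). *Non-Additive Measure and Integral*. Kluwer.

Dyckerhoff, R. and Mosler, K. (2011). Weighted-mean trimming of multivariate data. *Journal of Multivariate Analysis*, 102:405–421.

Gouriéroux, C., Laurent, J.-P., and Scaillet, O. (2000). Sensitivity analysis of values at risk. *Journal of Empirical Finance*, 7:225–245.

Lindbeck, A. and Weibull, J. (1987). Balanced-budget redistribution as the outcome of political competition. *Public Choice*, 52:273–297.

Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*, 37:327–337.

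Plott, C. (1967). A notion of equilibrium and its possibility under majority rule. *American Economic Review*, 57:787–806.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Toland, J. (1978). Duality in nonconvex optimization. *Journal of Mathematical Analysis and Applications*, 66:399–415.

Tullock, G. (1981). Why so much stability. *Public Choice*, 37:189–204.

Voorneveld, M. (2000). Best-response potential games. *Economics Letters*, 66:289–295.

Xefteris, D. (2017). Multidimensional electoral competition between differentiated candidates. *Games and Economic Behavior*, 105:112–121.

## Appendix A: Proofs and Auxiliary Results

### A.1 Preliminaries

Let $\bar a$ be the projection of $a\in\mathbb R^K$ on the closed convex hull of the bliss points. Then $\|X-a\|^2\ge\|X-\bar a\|^2+\|a-\bar a\|^2$, so

$$u(\bar a,b)\ge u(a,b)+\|a-\bar a\|^2 .$$

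Best responses therefore lie in this hull. The game on $D$ has the same equilibria as the game with payoff (1) on all of $\mathbb R^K$, and I work with the latter. The same reduction applies to environments.

**Proof of Lemma 1.** For a unit vector $e$ and $t\ge0$,

$$u(b+te,b)=2t\,[h(e)-e\cdot b]-t^2 .$$

Averaging the bracket over $\pm e$ shows that its maximum over unit vectors is at least $w^\star/2$. A best response $a=b+de$ maximizes the bracket, has $d=h(e)-e\cdot b\ge w^\star/2$, and gives $u(a,b)=d^2$. Likewise $d=h(-e)+e\cdot a$ and $u(b,a)=d^2$. Adding the two expressions for $d$ gives $2d=w(e)+d$. ∎

**Proof of Proposition 1.** Being finite, convex, and positively homogeneous, $h$ is the support function of the nonempty compact convex set $\mathcal R$. Hence

$$u(a,b)=\max_{z\in\mathcal R}\big(\|z-b\|^2-\|z-a\|^2\big).$$

Joint maximization over $(a,z)$ forces $a=z$, with $z$ farthest from $b$. Equilibria are thus the mutually farthest pairs in $\mathcal R$, and they include all pairs at maximal distance. By Lemma 1, the latter are exactly the party-preferred ones.

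Two points of $\mathcal R$ that differ in direction $e$ are at distance at most $w(e)\le w^\star$. If $w(e)=w^\star$, there are $a,b\in\mathcal R$ with $e\cdot(a-b)=w^\star$, and then $a-b=w^\star e$. This proves the remaining claims. ∎

### A.2 Arbitrary electorates

**Proof of Theorem 1.** The Choquet integral for an increasing concave distortion of a probability is subadditive (Denneberg, 1994, Chapter 6). So (i) makes $h$ convex and implies (ii), which implies (iii).

Suppose (i) fails. A bounded midpoint-concave function is concave, so there are $0\le s_0<s_1<s_2\le1$, with common spacing $\eta$, such that

$$\kappa_+:=2\nu(s_1)-\nu(s_0)-\nu(s_2)<0 .$$

Let $\bar p=[\rho(s_0)+\rho(s_2)]/2$. Concavity of $U$ gives $U(\rho(s_1))<U(\bar p)$, so $1-\rho(s_1)>1-\bar p$. Applying concavity again,

$$\kappa_-:=2\nu(1-s_1)-\nu(1-s_0)-\nu(1-s_2)>0 .$$

Monotonicity gives $\kappa_-<1$. Also $(s_0,s_2)\ne(0,1)$, since otherwise $\kappa_+=\Gamma(1/2)>0$.

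Place mass $s_0$ at $(1,0)$, mass $\eta$ at each of $(0,\pm\delta)$, and mass $1-s_2$ at $(-1,0)$. Ordering these types by $q\cdot X$ gives constants $c_\pm$ such that

$$h(q)=c_\pm|q_1|+\kappa_\pm\delta|q_2|\qquad\text{when }\pm q_1>\delta|q_2| . \tag{A.1}$$

Suppose $(a,b)$ is an equilibrium. Then $|a_2|,|b_2|\le\delta$. By Lemma 1 and (2),

$$\|a-b\|\ge\tfrac12w(1,0)=\tfrac12[\Gamma(s_0)+\Gamma(s_2)]>0,$$

a bound independent of $\delta$. For small $\delta$, after relabeling the parties, we therefore have $a_1-b_1>2\delta^2$. Formula (A.1) then applies to all deviations of a second coordinate within $[-\delta,\delta]$.

Thus $b_2$ maximizes $-y^2+2\kappa_-\delta|y-a_2|$ on this interval, which gives $|b_2|=\kappa_-\delta>0$ and $a_2b_2\le0$. But $a_2$ maximizes $-y^2-2|\kappa_+|\delta|y-b_2|$, which gives $a_2b_2>0$. This contradiction shows that (iii) fails. ∎

**Proof of Corollary 1.** Under proportional representation, $\nu=U$ is concave. Conversely, suppose $\rho+\gamma\rho(1-\rho)$ is concave for all $\gamma\in(0,1]$. Letting $\gamma\to0$ shows that $\rho$ is concave. Since $\rho(s)=1-\rho(1-s)$, it is also convex, hence linear. ∎

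### A.3 Tails and medians of log-concave laws

I use two published facts. First, log-concavity is preserved by linear maps and by convolution (Prékopa, 1973). Second, if $p$ is a positive, integrable, log-concave function on $\mathbb R^2$, not necessarily even, then

$$N(v)=\Big(2\int_0^\infty r\,p(rv)\,dr\Big)^{-1/2},\qquad N(0)=0, \tag{A.2}$$

is convex and positively homogeneous (Ball, 1988; Brazitikos et al., 2014, Section 2.5).

For symmetric densities, the following lemma is a case of the classical Gauss–Winckler inequality. I need it without symmetry.

**Lemma A.1.** *If $Y$ has mean zero and a smooth, positive, log-concave density $f$ on $\mathbb R$, then $(\mathbb E|Y|)^2\le\frac34\mathbb EY^2$.*

*Proof.* Put

$$\xi(y)=\Big(2\int_0^1\theta f(\theta y)\,d\theta\Big)^{1/2},\qquad z(y)=y\,\xi(y).$$

Then $z^2=2\int_0^yvf(v)\,dv$ and $z'=f/\xi>0$. Because the mean is zero, $z$ maps $\mathbb R$ onto $(-S,S)$ with $S^2=\mathbb E|Y|$. Regarding $\xi$ as a function of $z$,

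$$\int_{-S}^S\xi\,dz=1,\qquad \int_{-S}^S\frac{z^2}{\xi}\,dz=\mathbb EY^2 .$$

I claim that $\xi$ is concave in $z$. Let $k_\theta(y)=\int_\theta^1(\log f)'(vy)\,dv$. This is nonincreasing in $y$, and $f(\theta y)/f(y)=e^{-yk_\theta(y)}$. Differentiating $z=y\xi$ gives, for $y\neq0$,

$$\frac{d\xi}{dz}=\frac{1-\xi^2/f}{y}=\int_0^12\theta\int_0^{k_\theta(y)}e^{-yv}\,dv\,d\theta .$$

The function $\int_0^ke^{-yv}dv$ is increasing in $k$. Its derivative in $y$ is $-\int_0^kve^{-yv}dv$, which is nonpositive for either sign of $k$. So $d\xi/dz$ is nonincreasing, as claimed.

It follows that $\bar\xi(z)=[\xi(z)+\xi(-z)]/2$ is nonincreasing on $(0,S)$, where its integral is $1/2$. Convexity of the reciprocal, Chebyshev's integral inequality, and Cauchy–Schwarz give, in turn,

$$\mathbb EY^2\ge2\int_0^S\frac{z^2}{\bar\xi}\,dz\ge\frac{2S^2}3\int_0^S\frac{dz}{\bar\xi}\ge\frac{4S^4}3 .\qquad∎$$

**Rotating a tail.** Let $(T,Y)$ have a smooth, positive, log-concave density $p$ that decays faster than any power, together with its derivatives. Write $Q(s,x)=Q_s(T+xY)$ and $L(s,x)=L_s(T+xY)$, and set

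$$M_j(t,x)=\int y^jp(t-xy,y)\,dy .$$

For $j=0,1$, the function $\mathbb E[Y^j;\,T+xY>t]$ has derivative $-M_j$ in $t$ and $M_{j+1}$ in $x$. Implicit differentiation gives $\partial_sQ=-1/M_0$ and $\partial_xQ=M_1/M_0$, evaluated at $t=Q$. Since $L=sQ+\mathbb E(T+xY-Q)_+$ and $\partial_sL=Q$,

$$\partial_xL=\mathbb E[Y;\,T+xY>Q],\qquad G:=\partial_x^2L=M_2-\frac{M_1^2}{M_0}>0,\qquad \partial_x^2Q=\partial_sG. \tag{A.3}$$

Such formulas are standard; see Gouriéroux, Laurent, and Scaillet (2000). The key step is the following bound.

**Lemma A.2.** *For such a density and all $s\in(0,1)$ and $x\in\mathbb R$,*

$$-\frac{3G}{2(1-s)}\le\partial_sG\le\frac{3G}{2s}.$$

*Proof.* Replacing $(T,Y)$ by $(-T,-Y)$ exchanges the two bounds, so consider the upper one. By a shear and a translation, assume that $x=0$, $Q(s,0)=0$, and $M_1(0,0)=0$. Put

$$m=\int|y|\,p(0,y)\,dy,\qquad \tau_\pm=-\int_0^\infty r^2\,\partial_tp(0,\pm r)\,dr,\qquad \tau=\tau_++\tau_- .$$

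At this point $G=M_2$ and $\partial_sG=\tau/M_0$. We may assume $\tau>0$.

Take $N$ from (A.2). In polar coordinates, the area of $\{N\le1,\ t>0\}$ equals $\int_{t>0}p=s$. Because $M_1=0$, each half-line contributes $m/2$ to $m$. Hence

$$N(0,\pm1)=m^{-1/2},\qquad \nabla N(0,\pm1)=\big(m^{-3/2}\tau_\pm,\ \pm m^{-1/2}\big).$$

A convex, positively homogeneous function dominates the linear function given by any of its gradients. Every point $(t,y)$ with $N\le1$ therefore satisfies

$$-\sqrt m+\frac{\tau_-t}{m}\le y\le\sqrt m-\frac{\tau_+t}{m}.$$

For $t>0$ these inequalities define a triangle with base $2\sqrt m$ and height $2m^{3/2}/\tau$. Thus $s\le2m^2/\tau$.

Lemma A.1, applied to $p(0,\cdot)/M_0$, gives $m^2\le\frac34M_0M_2$. Consequently $s\,\partial_sG=s\tau/M_0\le\frac32M_2=\frac32G$. ∎

**Proof of Proposition 2.** Along a line $q_0+xq_1$, the projection is $T+xY$, where $(T,Y)=(q_0\cdot X,\,q_1\cdot X)$ is bounded and log-concave. Add an independent Gaussian vector with covariance $\delta^2\mathrm{Id}$. The resulting density satisfies the hypotheses of Lemma A.2.

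By (A.3), $\partial_x^2(3L-2sQ)=3G-2s\,\partial_sG\ge0$. Lemma A.2 also shows that $G/s^{3/2}$ is nonincreasing in $s$ and $G/(1-s)^{3/2}$ is nondecreasing. Hence

$$G(s,x)\ge\psi(s)\,G(\tfrac12,x)\ge\tfrac13\psi(s)\,\big|\partial_sG(\tfrac12,x)\big| .$$

By (A.3) again, $L(s,\cdot)\pm\frac13\psi(s)Q(\frac12,\cdot)$ is convex.

As $\delta\to0$, the smoothed projections converge in mean to $T+xY$. This variable has an interval or a point as its support, so its quantiles are unique. Therefore $Q$ and $L$ converge pointwise, and convexity passes to the limit. ∎

**Proof of (4) and Theorem 2(i).** Let $\nu_c$ be the continuous function equal to $\nu$ below $1/2$ and to $\nu-J$ above $1/2$. It is increasing and concave, because its slope $(1-\beta)U'(\rho_\beta(s))$ decreases, including across $1/2$. Let $\omega=-d\nu_c'$ on $(0,1)$ and $c_0=\nu_c'(1-)$. Then, for $r\neq1/2$,

$$\nu(r)=c_0r+\int\min\{r,s\}\,\omega(ds)+J\,\mathbf 1\{r>1/2\}.$$

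For bounded log-concave $Z\ge0$, substitute $r=\Pr(Z\ge t)$ and integrate over $t>0$. At most one $t$ gives $r=1/2$, so this yields the first identity in (4). General $Z$ follows by translation.

Next, $\psi(r)=3\int_0^{\min\{r,1-r\}}\sqrt{2s}\,ds$, and $\omega((s,1-s))=\Gamma'(s)$ for almost every $s<1/2$. Tonelli's theorem gives $\int\psi\,d\omega=3\Lambda$. Therefore

$$h(q)=c_0\,q\cdot\mathbb EX+\int\Big[L_s(q\cdot X)+\frac J\Lambda\cdot\frac{\psi(s)}3\,Q_{1/2}(q\cdot X)\Big]\,\omega(ds).$$

If $J\le\Lambda$, each bracket is a convex combination of the two functions $L_s\pm\frac13\psi(s)Q_{1/2}$. By Proposition 2, $h$ is convex, and Proposition 1 applies. ∎

### A.4 Sharpness

For $0\le\delta'\le\delta\le1/4$, let $(T,Y)$ be uniform on the convex quadrilateral with vertices $(\delta\pm1,0)$ and $(0,\delta'\pm1)$. Its area is $2$. Under $\rho_\beta$, define

$$H_\pm(x)=I\big(\pm(T+xY)\big),\qquad W=H_++H_- .$$

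Write $W_0$ for $W$ when $\delta=0$, in which case the quadrilateral is a square.

**Lemma A.3.** *For every $U$ satisfying Assumption 2:*

*(a) The functions $H_\pm$ are continuously differentiable, with bounded derivatives.*

*(b) The functions $W,W',W''$ exist and are jointly continuous in $(x,\delta,\delta')$ for $|x|<1/2$, and for all $x$ if $\omega$ is finite. Moreover, $W_0''(0)=2\Lambda$.*

*(c) Let $\delta\downarrow0$ and $x_\delta=o(\delta)$. Then $H_+$ is eventually twice continuously differentiable near $x_\delta$, and $H_+''(x_\delta)\to\Lambda+J$.*

*Proof.* A chord through the interior of a convex polygon varies continuously with its line and with the vertices. The derivations of $\partial_xQ$, $\partial_xL$, and $\partial_x^2L$ above therefore remain valid, and these quantities are jointly continuous. They give

$$|\partial_xQ|\le2,\qquad |\partial_xL|\le2s,\qquad G(s,x)=\ell(s,x)^3/24,$$

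where $\ell$ is the vertical extent of the chord $t+xy=Q(s,x)$. Since $\int s\,\omega(ds)\le1$, part (a) follows from (4).

For $|x|\le1/2$, the extreme values of $t+xy$ occur at $(\delta\pm1,0)$, and the edges are uniformly transversal to its level lines. A chord whose level differs by $z$ from an extreme value thus has $\ell\le Cz$ for a constant $C$. The cap it cuts off contains a triangle of area $z\ell/2$. Hence $\ell^2\le4C\min\{s,1-s\}$, so $G$ is bounded by a constant multiple of the $\omega$-integrable function $\psi$. For arbitrary $x$, $G$ is bounded.

The means and medians cancel in $W$, and $L_s(-Z)=L_{1-s}(Z)-\mathbb EZ$. Dominated convergence now gives the asserted continuity and

$$W''(x)=\int\big[G(s,x)+G(1-s,x)\big]\,\omega(ds). \tag{A.4}$$

For the square, $G(s,0)=\psi(s)/3$, so $W_0''(0)=2\Lambda$. This proves (b).

For (c), the median of $T$ is $1+\delta-\sqrt{1+\delta}\ge\delta/2$. If $|x|<\delta/8$, the median of $T+xY$ exceeds $\delta/4$, whereas $t+xy<\delta/4$ at three of the four vertices. The caps with mass up to slightly more than $1/2$ are then similar triangles at $(1+\delta,0)$. For them, $Q(s,x)=1+\delta-\sqrt s\,\zeta(x)$ with $\zeta$ smooth. Integrating in $s$ shows that $\partial_x^2Q(\frac12,x)=3G(\frac12,x)$. Therefore

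$$H_+''(x_\delta)=\int G(s,x_\delta)\,\omega(ds)+3J\,G(\tfrac12,x_\delta)\longrightarrow\Lambda+J.\qquad∎$$

**Proof of Theorem 2(ii).** Put $\lambda=\gamma(1-\beta)/15$. For quadratic $U$, the measure $\omega$ has density $2\gamma(1-\beta)^2$ and an atom of mass $2\gamma\beta(1-\beta)$ at $1/2$. Thus $J=\beta$ and $\Lambda=\lambda(4+6\beta)$, so (3) is the condition $J\le\Lambda$. Sufficiency is part (i). Assume from now on that $J>\Lambda$.

*Step 1: the square.* For $0\le x<1$, a chord of the square either cuts off a corner or joins two parallel edges. Accordingly,

$$\frac{\ell(s,x)}2=\min\Bigg\{\sqrt{\frac{2\min\{s,1-s\}}{1-x^2}},\ \frac1{1+x}\Bigg\}.$$

Substitution in (A.4) gives

$$W_0''(x)=\lambda\,\frac{8+12\beta+(32-12\beta)x}{(1+x)^4}.$$

The function $W_0$ is even, and (2) gives $W_0(0)=\lambda(7+3\beta)$. So, on $[0,1]$,

$$W_0(x)=\lambda\Big[7+3\beta+\frac{(4+6\beta)x^2+(8+2\beta)x^3}{(1+x)^2}\Big].$$

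It follows that $W_0-xW_0'=\lambda P_1/(1+x)^3$ and $W_0'=\lambda xP_2/(1+x)^3$, where

$$\begin{aligned}P_1&=(7+3\beta)(1+3x)+(17+3\beta)x^2-5(1-\beta)x^3,\\ P_2&=8+12\beta+(8+2\beta)(3x+x^2).\end{aligned}$$

On $[0,1]$ we have $P_1\ge(7+3\beta)(1+3x+x^2)$ and $P_2\le(8+12\beta)(1+3x+x^2)$. Also,

$$P_2-P_1=(1-x)\big[1+9\beta+(4+6\beta)x-5(1-\beta)x^2\big]\ge0 .$$

Hence

$$\frac{W_0(0)}{2\Lambda}=\frac{7+3\beta}{8+12\beta}\le\frac{P_1}{P_2}\le1\qquad\text{on }[0,1]. \tag{A.5}$$

*Step 2: the electorate and the equilibrium conditions.* Since $J>\Lambda$, we can choose $c\in(0,1)$ with

$$\frac{W_0(0)}{\Lambda+J}<c^2<\frac{W_0(0)}{2\Lambda}. \tag{A.6}$$

Take $\delta'=\delta>0$, so that $(T,Y)$ and $(Y,T)$ have the same law, and let $X=(T,cY)$. By Lemma A.3(a), $h$ is differentiable away from the origin.

Suppose $(a,b)$ is an equilibrium, and let $q=a-b\ne0$. The first-order conditions are $a=\nabla h(q)$ and $b=\nabla h(-q)$. Thus $q=\nabla w(q)$, where $w(q)=h(q)+h(-q)$. After relabeling the parties, one of two cases holds.

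- If $q_1\ge c|q_2|$, set $x=cq_2/q_1$ and $k=c^2$. Near $q$, we have $h=q_1H_+(x)$ and $w=q_1W(x)$.
- If $cq_2\ge|q_1|$, set $x=q_1/(cq_2)$ and $k=c^{-2}$. Near $q$, we have $h=cq_2H_+(x)$ and $w=cq_2W(x)$.

The equation $q=\nabla w(q)$ reads $(q_1,q_2)=(W-xW',\,cW')$ in the first case, and $(q_1,q_2)=(W',\,c(W-xW'))$ in the second. In both cases $|x|\le1$ and

$$F_\delta(x):=x\,[W(x)-xW'(x)]-kW'(x)=0. \tag{A.7}$$

If $H_+$ is twice differentiable at $x$, party $A$'s second-order condition requires $\partial^2h/\partial q_2^2\le1$ in the first case and $\partial^2h/\partial q_1^2\le1$ in the second. Both reduce to

$$kH_+''(x)\le W(x)-xW'(x). \tag{A.8}$$

*Step 3: the contradiction.* Suppose equilibria exist along a sequence $\delta\downarrow0$. Pass to a subsequence on which $k$ is fixed, and call the corresponding solutions of (A.7) $x_\delta$.

Since $\omega$ is finite, Lemma A.3(b) gives $F_\delta\to F_0$ in $C^1[-1,1]$. The function $F_0$ is odd and equals $\lambda x(P_1-kP_2)/(1+x)^3$ on $[0,1]$. By (A.5) and (A.6), its only zero in $[-1,1]$ is $0$, and $F_0'(0)\ne0$. Therefore $x_\delta\to0$, and the mean value theorem gives

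$$x_\delta=O(|F_\delta(0)|)=O(|W'(0)|).$$

Let $\theta(t)$ be half the length of the vertical chord of the quadrilateral at $t$. The midpoint of that chord is $\delta\theta(t)$, so $\mathbb E[Y\mid T]=\delta\theta(T)$. By the formula for $\partial_xL$,

$$\frac{W'(0)}\delta=\int\Big(\mathbb E\big[\theta(T);\,T>Q_s(T)\big]-\mathbb E\big[\theta(T);\,T<Q_{1-s}(T)\big]\Big)\,\omega(ds).$$

The integrand is bounded. It tends to zero as $\delta\to0$, because the square is symmetric in $t$. Hence $x_\delta=o(\delta)$.

Lemma A.3(c) now applies. Passing to the limit in (A.8) gives $k(\Lambda+J)\le W_0(0)$. Since $k\ge c^2$, this contradicts (A.6). For all sufficiently small $\delta>0$, the electorate $X$ has no equilibrium. ∎

### A.5 Polarization and general environments

**Proof of Corollary 2.** The tail probabilities in the definition of a spread are at most $1/2$, and $\Gamma$ is strictly increasing on $[0,1/2]$. They differ on a set of $t$ of positive measure. By (2) and the symmetry of $\Gamma$, we get $\tilde w^\star\ge\tilde w(e)>w(e)=w^\star$. Now apply Proposition 1 and Lemma 1. ∎

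**Proof of Theorem 3.** Let $\pi_j$ be the probability of the $j$th law, and define

$$g_A(q)=\sum_j\pi_jI(T_j+q\cdot X_j),\qquad g_B(q)=\sum_j\pi_jI(-T_j+q\cdot X_j).$$

As in (1), the parties maximize

$$u_A=\|b\|^2-\|a\|^2+2g_A(a-b),\qquad u_B=\|a\|^2-\|b\|^2+2g_B(b-a).$$

*Existence.* If $\nu$ is concave, $g_A$ and $g_B$ are convex by subadditivity. If $\rho=\rho_\beta$, $J\le\Lambda$, and the environment is log-concave, they are convex by Theorem 2(i), applied to each vector $(T_j,X_j)$.

Both functions are Lipschitz. Their convex conjugates $g_A^*$ and $g_B^*$ are therefore lower semicontinuous, bounded below, and finite exactly on nonempty bounded sets. It follows that

$$\Psi(a,b)=\|a-b\|^2-2g_A^*(a)-2g_B^*(b)$$

attains its maximum at some $(a,b)$. For every $a'$, Fenchel duality gives

$$\begin{aligned}u_A(a',b)&=\max_z\big[\|z-b\|^2-\|z-a'\|^2-2g_A^*(z)\big]\\&\le\|a-b\|^2-2g_A^*(a)\le u_A(a,b).\end{aligned}$$

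The same holds for $B$, so $(a,b)$ is an equilibrium. The exchange of maxima is the duality of Toland (1978), and $\Psi$ plays the role of a best-response potential (Voorneveld, 2000).

*Necessity in (ii).* Let $J>\Lambda$, and take the quadrilateral of Section A.4 with $\delta'=0$, so that $H_\pm$ are even. By Lemma A.3, we can fix a small $\delta>0$ and a number $m$ with

$$0<W''(0)<m<H_+''(0).$$

The function $\chi(x)=W'(x)/x$, with $\chi(0)=W''(0)$, is even and continuous and vanishes at infinity. Hence $\chi(x)\le m$ unless $|x|$ lies in some interval $[x_0,x_1]\subset(0,\infty)$. Choose $r>x_1/x_0$, and then an integer $n$ and a number $c>0$ such that

$$m+\frac{\sup\chi}{n}<\frac1c<H_+''(0).$$

Let there be one issue and $n$ equally likely log-concave laws,

$$(T_j,X_j)=(c\,r^{2j}T,\ c\,r^jY),\qquad j=1,\dots,n.$$

Then $g_A(q)=\frac cn\sum_jr^{2j}H_+(qr^{-j})$, and $g_B$ is the same expression with $H_-$. At an equilibrium with $q=a-b$, the first-order conditions are $a=g_A'(q)$ and $b=-g_B'(q)$. Subtracting them gives

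$$q=q\cdot\frac cn\sum_{j=1}^n\chi(qr^{-j}).$$

At most one of the numbers $|q|r^{-j}$ lies in $[x_0,x_1]$. The factor multiplying $q$ is therefore at most $c\,(m+\sup\chi/n)<1$. So $q=0$, and then $a=b=0$.

But $u_A(\cdot,0)$ has second derivative $2[cH_+''(0)-1]>0$ at $0$, so $A$ has a profitable deviation. This environment has no equilibrium. ∎
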